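# SHARP WAVELET BASED IDENTIFICATION OF THRESHOLDS IN NONPARAMETRIC AUTOREGRESSION OF ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet coefficients are used to identify the delay and the number $N$ of thresholds of an autoregression whose regimes are unknown functions of finitely or infinitely many lags. We assume a known Hölder bound of order $r$ in the lags up to the delay, separated thresholds that the series visits, and a smooth light-tailed innovation density. The regimes and the normalized jumps must be approximable from a known dictionary of subpolynomial size. Each threshold has an energy, proportional to the integral of the $(2+1/r)$-th power of its jump. Identification from $n$ observations is possible if the square roots of the energies exceed $\{2\log n/(2r+1)\}^{1/2}+(2\log N)^{1/2}$ by a fixed factor, and this boundary cannot be lowered. It does not involve the order of the autoregression. It is attained without knowing the innovation density, and without stationarity or mixing.

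*Key words and phrases:* Detection boundary, nonparametric autoregression, optimal recovery, piecewise smoothness, threshold model, wavelet.

## 1. Introduction

Threshold autoregression (TAR) describes a series whose dynamics switch when a delayed value crosses certain levels; see Tong (1990). Before such a model can be fitted, the delay and the number of thresholds have to be found. Truong and Patil (2001) studied wavelet estimators of piecewise smooth regression functions for mixing series, and closed with two problems. One is to set the level at which wavelet coefficients are thresholded. The other is to identify the number of thresholds of a TAR model by wavelets. We treat the second problem, and find the thresholding level that is optimal for it.

To fix ideas, let

$$x_t=\mu^{(j)}(x_{t-1},x_{t-2},\dots)+z_t\qquad\text{if }\tau_j<x_{t-d}\le\tau_{j+1},\quad j=0,\dots,N,$$

where $\tau_0=-\infty$ and $\tau_{N+1}=\infty$. The delay $d$, the number $N$, the thresholds, the regimes $\mu^{(j)}$ and the law of $z_t$ are unknown. A smooth regime can imitate a small jump, so the question is how large the jumps must be.

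For linear regimes of finite order, Chan (1993) obtained the rate $n^{-1}$ for the location of a threshold. Li and Xie (1999) identified $d$ and $N$ consistently by wavelets, and Chan *et al.* (2015) estimated $N$ by the lasso. Jumps of a smooth function of one variable were studied by Wang (1995), Raimondo (1998), Spokoiny (1998), Müller and Stadtmüller (1999), Porter and Yu (2015) and Wu and Zhou (2019). With further covariates, Yu and Phillips (2018) and Chiou *et al.* (2018) smooth in all the variables. The latter paper tests for the number of thresholds in an exogenous variable. It assumes $\beta$-mixing and uses a kernel whose order grows with the dimension. We know of no result giving the smallest identifiable jumps in a nonparametric autoregression of general order.

Under the conditions of Section 3, we determine these jumps with the exact constant, for every smoothness $r>0$ and for bounded or growing $N$. The order of the autoregression affects neither the rate nor the constant, although the regimes may be estimable only very slowly. The reason is that, given the earlier past, the joint density of $x_{t-d},\dots,x_{t-1}$ is smooth in $x_{t-d}$: this value has not yet acted as a threshold variable. A wavelet in that one variable therefore cancels the effect of all the other lags. To reach the constant, both the amplitude and the width of the wavelet are made to depend on those lags.

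Several ideas are borrowed. The use of optimal recovery for exact constants follows Donoho (1994), Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001). Boundaries that are sums of two square roots are familiar from variable selection (Butucea *et al.* (2018)). The cancellation just described is akin to local randomization in regression discontinuity designs (Lee (2008)). For such designs, Noack *et al.* (2021) observed that covariate adjustments need only be consistent. Adaptation to the innovation density is in the spirit of Bickel (1982).

Section 2 defines the estimators and Section 3 states the results. Examples and limitations are discussed in Section 4. The proofs are in Section 5 and the Appendix.

## 2. Wavelet based estimates

We describe the model in Subsection 2.1 and the wavelets in Subsection 2.2. Two estimators are then built from the local averages of Subsection 2.3. Throughout, $r>0$, $L>0$, $B\ge1$ and the integer $D\ge1$ are known, and

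$$\ell=\lceil r\rceil-1,\qquad r'=\min(r,1),\qquad \beta=\frac1{2r+1},\qquad h=\Big(\frac{\log n}{n}\Big)^{\beta}.$$

Thus $nh^{2r+1}=\log n$. The *seminorm* of $g$ on an interval is the supremum there of $|g^{(\ell)}(x)-g^{(\ell)}(x')|/|x-x'|^{r-\ell}$.

### 2.1 *Threshold autoregression*

We observe $x_1,\dots,x_n$ from

$$x_t=\mu(x_{t-1},x_{t-2},\dots)+z_t,\qquad t\ge1. \tag{2.1}$$

Here $\mu$ is measurable and may depend on $n$. The $z_t$ are independent with density $q$. They are independent of $(x_0,x_{-1},\dots)$, whose law is arbitrary. Put $\mathcal F_t=\sigma(x_s:s\le t)$.

Write $\mu_k(x,w)$ for $\mu$ as a function of its $k$-th argument $x$ and the sequence $w$ of its other arguments. For a given lag $k$, let

$$W_t=(x_{t-1},\dots,x_{t-k+1},x_{t-k-1},\dots),$$

so that $x_t=\mu_k(x_{t-k},W_t)+z_t$. For $t>k$, the density of $(x_{t-k},\dots,x_{t-1})$ given $\mathcal F_{t-k-1}$ is

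$$f_t(x,y)=q\{x-\mu(\mathbf x)\}\prod_{i=1}^{k-1}q\{y_i-\mu(y_{i-1},\dots,y_1,x,\mathbf x)\}, \tag{2.2}$$

where $\mathbf x=(x_{t-k-1},x_{t-k-2},\dots)$. Put $w_t(y)=(y_{k-1},\dots,y_1,\mathbf x)$. If $k=1$, integrals over $y$ are omitted.

Fix a known measurable set $K$ of sequences $w$, determined by finitely many coordinates. It may be the whole space; its purpose is to admit unbounded regimes. A *dictionary* is a known finite set $\mathcal D_n$ of measurable functions of $w$, with $\log\#\mathcal D_n=o(\log n)$. Its members are bounded by $B$ and vanish outside $K$. They and $K$ depend only on the first $p_n=o(n)$ coordinates. The dictionary comes with a known accuracy $\eta_n\to0$, where $\eta_n\ge1/\log n$.

### 2.2 *Wavelets*

Let $\mathcal G_0$ be the set of functions with seminorm at most 1 on $\mathbb R$. Let $\mathcal G_1$ consist of those with seminorm at most 1 on each open half-line and with $g(0+)-g(0-)=1$. Define

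$$\kappa_r=\inf\{\|g_1-g_0\|_2^2:\ g_0\in\mathcal G_0,\ g_1\in\mathcal G_1\}.$$

For $r=1$ the minimizing difference is $\operatorname{sgn}(u)(\frac12-2|u|)_+$, so $\kappa_1=1/24$.

LEMMA 2.1. *We have $0<\kappa_r<\infty$, and the infimum is unchanged if $g_0,g_1$ are required to have compact support. For each integer $m\ge1$ there are a number $B_\psi\ge 0$ and a function $\psi=\psi_m$, zero outside $[-m,m]$ and Hölder of order $r'$ on $[-m,0)$ and on $(0,m]$, such that*

$$\Big|\int\psi g\Big|\le B_\psi\quad(g\in\mathcal G_0),\qquad \int\psi g\ge B_\psi+\|\psi\|_2^2\quad(g\in\mathcal G_1), \tag{2.3}$$

$$\int\psi=0,\qquad\int_0^\infty u^i\psi=\int_{-\infty}^0u^i\psi=0\quad(1\le i\le\ell),\qquad C_\psi:=\int_0^\infty\psi>0. \tag{2.4}$$

*Moreover, $\|\psi_m\|_2^2\to\kappa_r$ as $m\to\infty$.*

These are our analysing wavelets. They need not generate an orthonormal basis.

### 2.3 *Local averages*

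A *site* is a pair $(k,\tau)$ of a lag $k\le D$ and a point $\tau$. Given $A\ge2$, its *window* is $[\tau-Ah,\tau+Ah]$. Put $U_t=(x_{t-k}-\tau)/h$. Let $\iota_t=1$ if $t>p_n+2D$ and none of $x_{t-k-1},\dots,x_{t-2k}$ lies in the window. Otherwise let $\iota_t=0$. For a sequence $\xi_t$, define

$$\mathbb A(\xi)=(nh)^{-1}\sum_{t=1}^n\iota_t\xi_t .$$

The factor $\iota_t$ discards the rare quick returns to the window.

### 2.4 *The sharp estimator*

Fix $m$. Put $\psi=\psi_m$ and $A=2+m(mB/L)^{1/r}$. Let $s_1,s_2,\dots\in C_c^\infty(\mathbb R)$ be uniformly dense in the continuous functions of compact support. Let $\phi_i^\pm$ be bounded functions supported on $\pm[1,2]$, with $\int u^j\phi_i^\pm=1\{i=j\}$ for $0\le i,j\le\ell$. Carry out the following at each site with $\tau\in h\mathbb Z\cap[0,1+h]$.

A *pilot* is a vector $b=(b_0,\dots,b_\ell)\in\mathcal D_n^{\ell+1}$. Its residuals are $e_t=x_t-\sum_ib_i(W_t)(hU_t)^i$. The pilot is *accepted* if

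$$|h^{-i}\mathbb A\{\phi_i^\pm(U)v(W)e\}|\le\eta_n^{1/3} \tag{2.5}$$

for all $i\le\ell$, both signs, and all differences $v$ of two members of $\mathcal D_n$.

For $s\in\{s_1,\dots,s_m\}$, average $s(e_t)$ over the times with $\iota_t=1$, $U_t\in[1,2]$ and $W_t\in K$; use 0 if there are none. Round this average to the nearest multiple $\bar s$ of $1/\log n$, and put $\tilde s=s-\bar s$.

Let $\theta=cv$, where $c\in\{1/m,2/m,\dots,m\}$ and $v\in\mathcal D_n$. For $|\sigma|\le\frac12$ define

$$\rho=(|\theta|/L)^{1/r},\qquad\Gamma=\theta^2\rho,\qquad\Psi_\sigma(u,w)=\theta(w)\,\psi\Big(\frac{u-\sigma}{\rho(w)}\Big),$$

with $\Psi_\sigma=0$ where $\theta=0$. Put

$$T=h^{-r}\mathbb A\{\Psi_\sigma(U,W)\tilde s(e)\},$$

$$\hat J=\mathbb A\{\Gamma(W)1_{[1,2]}(U)s'(e)\},\qquad\hat V=\mathbb A\{\Gamma(W)1_{[1,2]}(U)\tilde s(e)^2\}.$$

The site is *flagged* if no pilot is accepted. It is also flagged if

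$$T>B_\psi|\hat J|+\|\psi\|_2(2\beta\hat V)^{1/2}+m^{-1} \tag{2.6}$$

for some accepted pilot and some $s$, $\theta$ and $\sigma\in n^{-1}\mathbb Z\cap[-\frac12,\frac12]$.

Let $\hat d$ be the least lag that has a flagged site. Split the flagged points at that lag into clusters, cutting at gaps longer than $\frac12h\log n$. Let $\hat N$ be the number of clusters and $\hat\tau_j$ the first point of the $j$-th cluster. If nothing is flagged, put $\hat N=0$ and $\hat d=D$.

### 2.5 *A multiscale estimator*

Take $\psi=\psi_1$ and $A=2$. Consider the sites with $\tau\in n^{-2}\mathbb Z\cap[0,1]$ and the bandwidths $h_i=2^{-i}h\ge n^{-1}\log n$, $i\ge0$. Compute the local averages with $h_i$ in place of $h$. Flag a site at level $i$ if, for some $v\in\mathcal D_n$,

$$|\mathbb A\{\psi(U)v(W)x\}|>C_0\{\log n/(nh_i)\}^{1/2}.$$

Define $\tilde d$, $\tilde N$ and the clusters as before. Let $\tilde\tau_j$ be a point flagged at the finest level occurring in the $j$-th cluster.

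## 3. Main results

The first condition is piecewise smoothness. It asks for no smoothness in lags beyond the delay.

CONDITION 3.1. There are $d\le D$ and points $\tau_1<\dots<\tau_N$ in $[0,1]$, at least $h\log n$ apart, with the following properties. For every $w$, the function $\mu_k(\cdot,w)$ has seminorm at most $L$ on $\mathbb R$ if $k<d$, and on each component of $\mathbb R\setminus\{\tau_1,\dots,\tau_N\}$ if $k=d$. Its derivatives of orders $1,\dots,\ell$ are bounded there by $B$. Also $|\mu_k|\le B$ on $[-1,2]\times K$ for $k\le d$. The jumps

$$\Delta_j(w)=\mu_d(\tau_j+,w)-\mu_d(\tau_j-,w)$$

satisfy $\|\Delta_j\|:=\sup_K|\Delta_j|>0$. If $N=0$, then $d=D$.

The next condition holds, with $B$ large enough, for normal and logistic densities and for finite normal mixtures.

CONDITION 3.2. The density $q$ is positive and has $\ell+1$ continuous derivatives. We have $Ez_1=0$ and $E\exp(|z_1|/B)\le B$. The function

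$$\Lambda(z)=\max_{0\le i\le\ell+1}\ \sup_{|u|\le1}|q^{(i)}(z+u)|/q(z)$$

satisfies $\Lambda^3q\le B$ and $\int\Lambda^3q\le B$.

The last two conditions are compactness assumptions, since $\eta_n$ may tend to zero arbitrarily slowly.

CONDITION 3.3. Each *shape* $\omega_j=1_K\Delta_j/\|\Delta_j\|$ is uniformly within $\eta_n$ of a member of $\mathcal D_n$.

CONDITION 3.4. For $k\le d$, $0\le i\le\ell$ and $x\in[-1,2]$, each function $1_K\,\partial_x^i\mu_k(x\pm,\cdot)/i!$ is uniformly within $\eta_n$ of a member of $\mathcal D_n$. For $k<d$ we may disregard those $w$ whose lag-$d$ coordinate lies in a set $F$. This set depends only on $\mu$ and $n$, and has Lebesgue measure at most $\eta_n$.

With $k=d$ in (2.2), define the random design measure $\nu_x$ by

$$\int G\,d\nu_x=n^{-1}\sum_{t=d+1}^n\int G\{w_t(y)\}f_t(x,y)\,dy .$$

For a fixed stationary ergodic model with marginal density $f$, and bounded $G$, this converges to $f(x)E\{G(W_t)\mid x_{t-d}=x\}$. Let $I=\int q'^2/q$. Define the *energy* $\mathcal E_j$ and the *exposure* $H_j$ of the $j$-th threshold by

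$$\mathcal E_j=nI\kappa_rL^{-1/r}\int_K|\Delta_j|^{2+1/r}d\nu_{\tau_j},\qquad H_j=\int|\omega_j|^{2+1/r}d\nu_{\tau_j}.$$

A lower bound on $H_j$ plays the part of a lower bound on the design density.

THEOREM 3.1. *There is a sequence $m=m(n)\to\infty$, depending only on the known quantities, with the following property. Fix $q$ satisfying Condition 3.2, and $\varepsilon>0$. Let $\Omega_n$ be the event that, for all $j\le N$,*

$$H_j\ge\varepsilon\quad\text{and}\quad\mathcal E_j^{1/2}\ge(1+\varepsilon)\big\{(2\beta\log n)^{1/2}+(2\log N)^{1/2}\big\}. \tag{3.1}$$

*Then*

$$P\big(\Omega_n\setminus\{\hat d=d,\ \hat N=N,\ |\hat\tau_j-\tau_j|\le h\log n\text{ for all }j\}\big)\to0,$$

*uniformly over initial laws and over all $\mu$ satisfying Conditions 3.1, 3.3 and 3.4.*

When $N=0$, the event $\Omega_n$ is certain. The next theorem shows that $1+\varepsilon$ cannot be replaced by any constant below 1. This is so even for stationary series with known innovation density, delay and shape.

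THEOREM 3.2. *Fix $q$ satisfying Condition 3.2, and $d\le D$. Let $\omega$ be a function of finitely many coordinates that has bounded derivatives of all orders, vanishes outside $K$, and has $\sup|\omega|=1$. Let $N=N_n\ge0$ satisfy $\log(N+1)/\log n\to\gamma<\beta$, and let*

$$0<\lambda<(2\beta)^{1/2}+(2\gamma)^{1/2}.$$

*For large $n$ there are two finite families of stationary, geometrically mixing models (2.1) of a fixed finite order, with $N$ and $N+1$ thresholds respectively, such that:*

(i) *All thresholds have delay $d$ and shape $\omega$. Condition 3.1 holds, and so do Conditions 3.3 and 3.4 if $0,\omega\in\mathcal D_n$.*

(ii) *For some $\varepsilon>0$, with probability tending to one uniformly over both families, $H_j\ge\varepsilon$ and $\mathcal E_j\ge\lambda^2\log n$ for all $j$.*

(iii) *The total variation distance between the two uniform mixtures of the laws of $(x_1,\dots,x_n)$ tends to zero.*

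*Hence every estimator of the number of thresholds errs with probability at least $\frac12-o(1)$ in one of these models.*

If only the rate is wanted, Condition 3.4 can be dropped. Subject to the bounds in Condition 3.1 and the restriction on shapes, the regimes may then depend on the lags beyond $d$ in any measurable way.

THEOREM 3.3. *Let $C_0$ be large enough, depending only on $r,L,B,D$. For each $\varepsilon>0$ there is a constant $C$ with the following property. Let $\Omega_n'$ be the event that $H_j\ge\varepsilon$ and $\|\Delta_j\|\ge C(n^{-1}\log n)^{r/(2r+1)}$ for all $j$. Then*

$$P\Big(\Omega_n'\setminus\Big\{\tilde d=d,\ \tilde N=N,\ |\tilde\tau_j-\tau_j|\le\frac{C\log n}{n\|\Delta_j\|^2}\text{ for all }j\Big\}\Big)\to0,$$

*uniformly over initial laws and over all $\mu,q$ satisfying Conditions 3.1–3.3.*

*Remark* 1. (i) The relevant size of a jump is its norm in $L^{2+1/r}(\nu_{\tau_j})$. A smooth function can catch up with a jump $\Delta(w)$ over a distance of order $(|\Delta(w)|/L)^{1/r}$, and only observations within that distance reveal the jump.

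(ii) Condition 3.3 cannot simply be omitted. Let $K$ be the whole space, and let $\xi(\cdot)$ take independent random signs on the intervals of a grid of mesh $n^{-3}$. Compare $\mu=\xi(x_{t-D-1})$ with $\mu=\xi(x_{t-D-1})\operatorname{sgn}(x_{t-1}-\frac12)$, both started from $x_{-i}=i$. The first has no threshold, and the second has a jump of modulus 2. Averaged over $\xi$, the two series can be coupled until some interval is visited twice. That event has probability $O(n^{-1})$.

## 4. Examples and some concluding remarks

The space of sequences is totally bounded in the metric $\sum_i2^{-i}|\tanh w_i-\tanh w_i'|$. Suppose that $N$ has a known bound. Suppose also that the shapes, and the derivatives in Condition 3.4 of each separate regime, have a known common modulus of continuity on $K$ in this metric. For each accuracy, finitely many step functions of finitely many coordinates then suffice in Conditions 3.3 and 3.4. The set $F$ absorbs the rounding of the thresholds to a grid. Refining the accuracy slowly gives a dictionary. If $d$ is known, only the lag $k=d$ is scanned and needed in Condition 3.4, so the bound on $N$ is unnecessary.

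This example covers discontinuous linear TAR models with bounded order and coefficients, with $K$ a cube and $r\ge1$. It also covers bounded regimes of infinite order whose memory fades arbitrarily slowly.

For an explicit case, take $r=1$, normal innovations of variance $\sigma_z^2$, constant jumps and bounded $N$. The boundary in (3.1) is then asymptotically

$$|\Delta_j|=\Big\{\frac{16L\sigma_z^2\log n}{n\,\nu_{\tau_j}(K)}\Big\}^{1/3},$$

whatever the order.

The results have limitations. The constants $r$ and $L$ are known. Thresholds at which only a derivative jumps are not covered. The sequence $m(n)$ comes from a diagonal argument, and the sample size needed depends on the dictionary. Theorem 3.1 therefore describes what is attainable asymptotically; the estimator of Subsection 2.5 is much simpler to use.

## 5. Proofs of the theorems

The lemmas are proved in the Appendix.

### 5.1 *Preliminaries*

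Fix $m$ and consider a site with $k\le d$. In this subsection and the next, constants and $o(\cdot)$ terms may depend on $m$. They are uniform in the site, in all choices made by the estimator, and in $\mu$, $q$ and the initial law.

LEMMA 5.1. *For $|x-\tau|$ below a fixed constant,*

$$f_t(x,y)/f_t(\tau,y)=\sum_{i=0}^\ell\pi_i(x-\tau)^i+O(\Lambda_*|x-\tau|^r).$$

*Here $\pi_i$ and $\Lambda_*\ge1$ do not depend on $x$, and $\pi_0=1$, $|\pi_i|\le C\Lambda_*$, $\int\Lambda_*^2f_t(\tau,y)\,dy\le B^k$.*

Let $\xi_t=g(U_t,W_t,x_t)$ with $g$ nonrandom. Put $\bar{\mathbb A}(\xi)=(nh)^{-1}\sum\iota_tE(\xi_t\mid\mathcal F_{t-k-1})$.

LEMMA 5.2. *Suppose $|\xi_t|\le M(1+|z_t|)1\{|U_t|\le A\}$ for a constant $M$. There are $C,\vartheta_0>0$ such that, for any bandwidth $h$ and $|\vartheta|\le\vartheta_0$,*

$$E\exp\big[nh\{\vartheta(\mathbb A\xi-\bar{\mathbb A}\xi)-\tfrac12\vartheta^2\bar{\mathbb A}(\xi^2)-C|\vartheta|^3\}\big]\le1. \tag{5.1}$$

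*If $nh^{2r+1}=\log n$, then for each $\delta>0$ there are $C',c'>0$ such that, for $0\le a\le3$ and large $n$,*

$$P\big[h^{-r}|\mathbb A\xi-\bar{\mathbb A}\xi|>\{2a\bar{\mathbb A}(\xi^2)\}^{1/2}+\delta\big]\le C'n^{-a-c'}. \tag{5.2}$$

For a quantity $G$ depending on $t$ and $y$, write

$$\langle G\rangle=n^{-1}\sum_t\iota_t\int G\,1_K\{w_t(y)\}f_t(\tau,y)\,dy,$$

where functions of $w$ are evaluated at $w_t(y)$. Then $\langle1\rangle\le B$ and $\langle\Lambda_*|G|\rangle\le C\langle G^2\rangle^{1/2}$. Put $\Pi(u)=f_t(\tau+hu,y)/f_t(\tau,y)$. If $g$ vanishes for $w\notin K$, then

$$\bar{\mathbb A}\xi=\Big\langle\iint g\{u,w,\mu_k(\tau+hu,w)+z\}\,q(z)\,dz\ \Pi(u)\,du\Big\rangle. \tag{5.3}$$

Each $x_t$ has conditional density at most $B$. By the Azuma–Hoeffding inequality, a fixed set of measure $l$ is visited at most $nBl+n^{2/3}$ times, except with probability $\exp(-n^{1/3}/2)$. Apply this to $F$ and to all the windows. With probability tending to one, the values of $w$ disregarded in Condition 3.4 have $\langle\cdot\rangle$-mass $O(\eta_n)$, and $\sum(1-\iota_t)=o(n)$ at every site. By Lemma 5.1, for $k=d$ we then have

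$$\langle G(w)\rangle=\int_KG\,d\nu_x+o(1)\sup|G|,\qquad|x-\tau|\le h. \tag{5.4}$$

### 5.2 *Proof of Theorem 3.1*

Treat $\bar s$ as a nonrandom index with $O(\log n)$ values. There are then $n^{o(1)}$ choices of $(b,s,\bar s,\theta)$, and $O(n^\beta)$ sites. By (5.2) with $a=3$, we may assume that $\mathbb A\xi-\bar{\mathbb A}\xi=O(h^r)$ for every average used by the estimator at lags $k\le d$.

Call a site *regular* if $k<d$, or if $k=d$ and its window contains no threshold. For each $\tau_j$, call one nearest site at lag $d$ *singular*. For large $n$ its window contains no other threshold.

At a singular site put $\sigma_*=(\tau_j-\tau)/h$ and $\Delta=\Delta_j$, and consider only one grid value $\sigma$ with $|\sigma-\sigma_*|\le1/n$. At a regular site let $\sigma$ be arbitrary, and put $\sigma_*=\sigma$ and $\Delta=0$. In both cases let $a_0^\pm(w),\dots,a_\ell^\pm(w)$ be the one-sided Taylor coefficients of $\mu_k(\cdot,w)$ at $\tau+h\sigma_*$.

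*Step* 1: *the pilots.* For $u\in\pm[1,2]$ we have

$$\mu_k(\tau+hu,w)=\sum_i\{a_i^\pm+O(h)\}(hu)^i+O(h^r),$$

where the $O(h)$ terms do not depend on $u$. By (5.3) and Lemma 5.1,

$$h^{-i}\mathbb A\{\phi_i^\pm(U)v(W)e\}=\sum_{l\le i}\langle v(a_l^\pm-b_l)\pi_{i-l}\rangle+O(h^{r-\ell}). \tag{5.5}$$

Condition 3.4 gives $b_i^\pm\in\mathcal D_n$ with $\langle(a_i^\pm-b_i^\pm)^2\rangle=O(\eta_n)$. At a regular site $a_i^+=a_i^-$. There the pilot $(b_i^+)$ makes (5.5) of order $\eta_n^{1/2}$, so it is accepted.

Conversely, at either kind of site, every accepted pilot satisfies

$$\langle(a_i^\pm-b_i)^2\rangle=o(1),\qquad0\le i\le\ell. \tag{5.6}$$

To see this, use induction on $i$ and take $v=b_i^\pm-b_i$ in (5.5). The left side is $o(1)$ by (2.5). The terms with $l<i$ are $o(1)$ by the induction hypothesis. The term with $l=i$ equals $\langle(a_i^\pm-b_i)^2\rangle+o(1)$.

*Step* 2: *conditional moments.* Fix an accepted pilot, and write

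$$\mu_k(\tau+hu,w)-\sum_ib_i(w)(hu)^i=Q(u)+R(u).$$

Here $R=O(h^r)$ is the remainder of the one-sided Taylor expansions at $\sigma_*$, and

$$Q(u)=\sum_i\alpha_i^\pm\{h(u-\sigma_*)\}^i\qquad\text{for }\pm(u-\sigma_*)>0 .$$

We have $\alpha_i^\pm=a_i^\pm-b_i+O(h)$ and $\alpha_0^+-\alpha_0^-=\Delta$.

Put $S(x)=E\tilde s(z_1+x)$, $J_s=S'(0)=Es'(z_1)$ and $V_s=\operatorname{var}s(z_1)$. By the choice of $\bar s$, we have $\mathbb A\{1_K(W)1_{[1,2]}(U)\tilde s(e)\}=o(1)$. By (5.3) and (5.6), the same average equals $S(0)\langle1\rangle+o(1)$. Hence

$$\zeta:=|S(0)|+\sum_{i,\pm}|\alpha_i^\pm|+h^{r'}\quad\text{satisfies}\quad\langle\zeta^2\rangle=o(1),\quad\langle\Lambda_*\zeta\rangle=o(1).$$

Let $\xi=\Psi_\sigma(U,W)\tilde s(e)$. Since $\int\Psi_\sigma^2\,du=\Gamma\|\psi\|_2^2$, another use of (5.3) gives

$$\hat J=J_s\langle\Gamma\rangle+o(1),\qquad\hat V=V_s\langle\Gamma\rangle+o(1),\qquad\bar{\mathbb A}(\xi^2)=\|\psi\|_2^2V_s\langle\Gamma\rangle+o(1). \tag{5.7}$$

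The mean $\bar{\mathbb A}\xi=\langle\int\Psi_\sigma S(Q+R)\Pi\,du\rangle$ is needed more precisely. As $\psi$ is piecewise Hölder,

$$\int|\Psi_\sigma-\Psi_{\sigma'}|\,du\le C|\theta|\rho^{1-r'}|\sigma-\sigma'|^{r'}\le C|\sigma-\sigma'|^{r'}. \tag{5.8}$$

We may therefore replace $\sigma$ by $\sigma_*$ in the mean, at a cost of $O(n^{-r'})=o(h^r)$. Next,

$$S(Q+R)\Pi=S(Q)\Pi+J_sR+O(\Lambda_*\zeta h^r).$$

On each side of $\sigma_*$, regard $S(Q)$ as a function of $h(u-\sigma_*)$. This function and its first $\ell+1$ derivatives are $O(\zeta)$. So, up to $O(\Lambda_*\zeta h^r)$, the product $S(Q)\Pi$ is on each side a polynomial in $u-\sigma_*$ of degree at most $\ell$. Its constant term is $S(\alpha_0^\pm)\Pi_0$, where

$$\Pi_0=\sum_i\pi_i(h\sigma_*)^i=1+O(\Lambda_*h)$$

is common to both sides. By (2.4), only the difference of the two constant terms survives integration against $\Psi_{\sigma_*}$. Also $S(\alpha_0^+)-S(\alpha_0^-)=\Delta\{J_s+O(\zeta)\}$.

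Put $\bar c=h^{-r}\|\Delta\|$ and, where $\theta\neq0$, put $\tilde R(u)=R(\sigma_*+\rho u)/(h^r\theta)$. We have shown that

$$h^{-r}\bar{\mathbb A}\xi=J_s\Big\langle C_\psi\theta\rho\,h^{-r}\Delta+\Gamma\int\psi\tilde R\Big\rangle+o(1+\bar c). \tag{5.9}$$

Extend $\tilde R$ outside $[-m,m]$ by its Taylor polynomials at $\pm m$. Since $L\rho^r=|\theta|$, we have $\tilde R\in\mathcal G_0$ at a regular site, and $\tilde R+1_{(0,\infty)}\in\mathcal G_1$ at a singular site.

*Step* 3: *regular sites.* By (2.3) and (5.9),

$$h^{-r}\bar{\mathbb A}\xi\le B_\psi|J_s|\langle\Gamma\rangle+o(1).$$

Apply (5.2) with $a=\beta$ and $\delta=1/(4m)$, for shifts in a grid of mesh $1/\log n$. There are at most $n^{\beta+o(1)}$ such averages, so the bounds hold simultaneously with probability tending to one.

Any other shift is within $1/\log n$ of this grid. By (5.8), the difference $\xi'$ of the two corresponding sequences has $\bar{\mathbb A}(\xi'^2)=o(1)$. Apply (5.2) with $a=3$ and the same $\delta$ to all these differences. Together with (5.7), this gives

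$$T\le B_\psi|\hat J|+\|\psi\|_2(2\beta\hat V)^{1/2}+(2m)^{-1}+o(1)$$

for all accepted pilots. By Step 1 some pilot is accepted. Hence, with probability tending to one,

$$\text{no regular site is flagged.} \tag{5.10}$$

*Step* 4: *singular sites.* Let $N\ge1$ and $\gamma_n=\log N/\log n\le1$. There are $Nn^{o(1)}$ averages $T$ to consider at singular sites. By (5.2) with $a=\gamma_n$, we may assume that all of them satisfy

$$T\ge h^{-r}\bar{\mathbb A}\xi-\{2\gamma_n\bar{\mathbb A}(\xi^2)\}^{1/2}-m^{-1}. \tag{5.11}$$

Suppose that the singular site of $\tau_j$ is not flagged. It then has an accepted pilot. Take $v\in\mathcal D_n$ within $\eta_n$ of $\omega_j$, and let $\theta=cv$. Put $G=c^{2+1/r}L^{-1/r}H_j$, and consider any $s$ and $c$ used by the estimator for which

$$J_s\ge1/m,\qquad G\ge1/m,\qquad c\le\bar c. \tag{5.12}$$

By (5.4), $\langle\Gamma\rangle=G+o(1)$. Also $\langle\theta\rho h^{-r}\Delta\rangle=(\bar c/c)\langle\Gamma\rangle+o(\bar c)$. From (2.3) we have $\int\psi\tilde R\ge B_\psi+\|\psi\|_2^2-C_\psi$. So (5.9) gives

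$$h^{-r}\bar{\mathbb A}\xi\ge J_s(B_\psi+\|\psi\|_2^2)G+J_sC_\psi G(\bar c-c)/c-o(1)(\bar c-c)-o(1).$$

By (5.12), the second term dominates the third for large $n$. Combine this with (5.7), (5.11) and the failure of (2.6). The terms in $B_\psi$ cancel, and we obtain

$$J_s\|\psi\|_2^2G\le\lambda_n\|\psi\|_2(V_sG)^{1/2}+3/m,\qquad\lambda_n=(2\beta)^{1/2}+(2\gamma_n)^{1/2}. \tag{5.13}$$

*Step* 5: *conclusion.* All bounds so far are uniform in $\mu$, $q$ and the initial law. We can thus choose increasing integers $n_m$ such that, for $n\ge n_m$, we have $8A\le\log n$ and the following holds with probability at least $1-1/m$. Assertion (5.10) is true, and (5.12) implies (5.13) at every unflagged singular site. Put $m(n)=\max\{m:n_m\le n\}$.

Now fix $q$ and $\varepsilon$. The $s_i$ are dense in $L^2(q)$, and $J_s=\int s\,(-q'/q)\,q$. Hence some fixed $s=s_i$ has $J_s>0$ and $J_s^2/V_s\ge I/(1+\varepsilon)$. On $\Omega_n$, define $c_*$ by

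$$I\kappa_rL^{-1/r}c_*^{2+1/r}H_j=(1+\varepsilon)^2\lambda_n^2 .$$

Since $\mathcal E_j=I\kappa_rL^{-1/r}\bar c^{\,2+1/r}H_j\log n$, condition (3.1) gives $c_*\le\bar c$. Since $\varepsilon\le H_j\le B$, the number $c_*$ lies in a fixed compact subset of $(0,\infty)$.

Round $c_*$ down to a multiple $c$ of $1/m$. Then (5.12) holds for large $m$. Divide (5.13) by $\|\psi\|_2(V_sG)^{1/2}$ and use $\|\psi_m\|_2^2\to\kappa_r$. This gives $(1+\varepsilon)^{1/2}\lambda_n\le\lambda_n+o(1)$, which is false for large $n$. So every singular site is flagged.

By (5.10), nothing is flagged at lags below $d$. Every point flagged at lag $d$ is within $\frac18h\log n$ of a threshold. The clusters therefore correspond one-to-one to the thresholds. If $N=0$, all sites are regular and (5.10) suffices. ∎

### 5.3 *Proof of Theorem 3.2*

We use a jump of intermediate size. It can be hidden among the places that have no threshold, and also among the true thresholds. The following lemma serves for both comparisons.

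LEMMA 5.3. *Fix $q$ satisfying Condition 3.2. Let $P,P_1,\dots,P_{M'}$ be the laws of $n+O(1)$ observations from (2.1), with common starting values and functions $\mu,\mu+\delta_1,\dots,\mu+\delta_{M'}$. Let the $\delta_i$ have disjoint supports and tend uniformly to zero. Put $\delta_{it}=\delta_i(x_{t-1},x_{t-2},\dots)$. Suppose that $M'=n^{a+o(1)}$, that $0<a'<a$, and that, uniformly in $i$,*

$$E_i\sum_t\delta_{it}^2=O(\log n),\qquad P_i\Big(I\sum_t\delta_{it}^2>2a'\log n\Big)\to0 .$$

*Then $M'^{-1}\sum_iP_i-P$ tends to zero in total variation.*

*The construction.* Choose $\lambda<\lambda_1<\lambda_2<(2\beta)^{1/2}+(2\gamma)^{1/2}$. Let $u_i=2ih\log n$, $1\le i\le M$, be the points of this form in $(0,1]$, so that $M=n^{\beta+o(1)}$. Let $Z$ be a sequence of independent variables with density $q$. Put $\theta_i=c_i\omega$, where $c_i>0$ solves

$$I\kappa_rL^{-1/r}q(u_i)E|\theta_i(Z)|^{2+1/r}=\lambda_1^2 .$$

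The $c_i$ lie in a fixed compact subset of $(0,\infty)$. Put $\rho_i=L^{-1/r}(\theta_i^2+\varepsilon_1)^{1/(2r)}$. By Lemma 2.1, we can fix $\varepsilon_1>0$ and compactly supported $g_0\in\mathcal G_0$, $g_1\in\mathcal G_1$ such that

$$I\|g_1-g_0\|_2^2\,q(u_i)E\{\theta_i^2(Z)\rho_i(Z)\}\le\lambda_2^2\quad\text{for all }i. \tag{5.14}$$

Write $g^{[i]}(x,w)=h^r\theta_i(w)\,g[(x-u_i)/\{h\rho_i(w)\}]$ and $\delta_i=(g_1-g_0)^{[i]}$. For $\alpha\in[0,1]^M$, define a model by

$$\mu_d=\sum_i(g_0^{[i]}+\alpha_i\delta_i).$$

The two families consist of the indicator vectors $\alpha=1_S$ with $\#S=N$ and $\#S=N+1$.

*Proof of* (i). Each summand has seminorm in $x$ at most $|\theta_i|/\rho_i^r\le L$. This holds on $\mathbb R$ if $\alpha_i=0$, and on each side of $u_i$ if $\alpha_i=1$. In the latter case the jump is $h^r\theta_i$.

For large $n$, the supports in $x$ of different summands are at least $h\log n$ apart. Their $\ell$-th derivatives are $O(h^{r-\ell})$. So points in different supports contribute only $O\{(\log n)^{\ell-r}\}$ to the seminorm.

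The functions $\theta_i$ and $1/\rho_i$ are smooth, and the sign of the argument of $g$ does not depend on $w$. Hence the seminorm and the derivatives of orders up to $\ell$ in any coordinate of $w$ are $O(h^r)$. All Taylor coefficients are $o(1/\log n)$, so they are within $\eta_n$ of zero. This proves (i).

*Proof of* (ii). The models have a fixed order $p$, and $\sup|\mu|=O(h^r)$. Given any past, the law of the next $p$ values is within $O(h^r)$ in total variation of that of $p$ independent innovations. By Doeblin's theorem, each model has a unique stationary version, which is geometrically mixing. Moreover, after $p$ steps from any start, the law of the series is within $O(h^r)$ of the stationary law.

Uniformly in $x$, the function $f_t(x,\cdot)$ is within $o(1)$ of $q(x)\prod q(y_i)$ in $L^1$. Also $x_t-z_t=O(h^r)$. Let $G$ be a bounded, uniformly continuous function of finitely many coordinates. The law of large numbers for finitely dependent variables gives

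$$\sup_x\Big|\int G\,d\nu_x-q(x)EG(Z)\Big|=o_p(1). \tag{5.15}$$

This is uniform in $\alpha$, in the initial law, and over bounded, uniformly equicontinuous families of such $G$ on fixed coordinates. Taking $G=|\omega|^{2+1/r}$ proves (ii).

*Proof of* (iii). By the preceding paragraph, it suffices to consider $n+p$ observations started from zero. The variable $\delta_{it}^2$ is $O(h^{2r})$, and for $t>d$ it is nonzero with probability $O(h)$. Hence $E\sum_t\delta_{it}^2=O(\log n)$.

The variables $\delta_{it}^2-E(\delta_{it}^2\mid\mathcal F_{t-d-1})$ are uncorrelated at distances greater than $d$. Their sum therefore has variance $O(nh^{4r+1})=o(1)$. The conditional means add up to $n\iint\delta_i^2\,d\nu_x\,dx+o(1)$. Replace $\nu_x$ by $\nu_{u_i}$ using Lemma 5.1, integrate in $x$, and apply (5.15) and (5.14). Uniformly in $i$ and $\alpha$, we obtain

$$I\sum_t\delta_{it}^2\le\{\lambda_2^2+o_p(1)\}\log n. \tag{5.16}$$

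Put $\alpha_*=\beta^{1/2}/(\beta^{1/2}+\gamma^{1/2})$. Let $P_S$ be the law for $\alpha=1_S$. For $i\notin S$, let $P_{S,i}$ be the law obtained by raising $\alpha_i$ from 0 to $\alpha_*$. We have $\alpha_*\lambda_2<(2\beta)^{1/2}$ and $M-N=n^{\beta+o(1)}$. So Lemma 5.3 and (5.16), applied to the perturbations $\alpha_*\delta_i$, give

$$\max_{\#S=N}\Big\|P_S-\frac1{M-N}\sum_{i\notin S}P_{S,i}\Big\|_{TV}\to0 .$$

If $\gamma>0$, then $(1-\alpha_*)\lambda_2<(2\gamma)^{1/2}$. The same lemma, applied to the perturbations $-(1-\alpha_*)\delta_i$, gives

$$\max_{\#S'=N+1}\Big\|P_{S'}-\frac1{N+1}\sum_{i\in S'}P_{S'\setminus\{i\},i}\Big\|_{TV}\to0 .$$

If $\gamma=0$, then $\alpha_*=1$ and this second distance is zero.

Average the first relation over $S$ and the second over $S'$. Each of the two mixtures in (iii) is then within $o(1)$ of the uniform mixture of all $P_{S,i}$ with $\#S=N$ and $i\notin S$. ∎

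### 5.4 *Proof of Theorem 3.3*

Subsection 5.1 applies at each bandwidth $h_i$. Put $\epsilon_i=\{\log n/(nh_i)\}^{1/2}$, so that $h^r\le\epsilon_i\le1$. Use (5.1) with $\vartheta=\pm\vartheta_0\epsilon_i$, together with $\bar{\mathbb A}(\xi^2)\le C$. There are at most $n^{2+o(1)}$ coefficients at lags $k\le d$. With probability tending to one, each is within $O(\epsilon_i)$ of its value under $\bar{\mathbb A}$.

Suppose that $k<d$, or that $k=d$ and the window contains no threshold. Then $\mu_k\Pi$ is a polynomial in $u$ of degree at most $\ell$, up to $O(\Lambda_*h_i^r)$. By (2.4) and (5.3), the coefficient is $O(\epsilon_i)$. So the site is not flagged if $C_0$ is large.

At the site nearest to $\tau_j$, the threshold is at $u=\sigma_*$ with $|\sigma_*|\le1/n$. Shifting $\psi$ by $\sigma_*$ changes the mean by $O(n^{-r'})=o(h^r)$. Take $v$ within $\eta_n$ of $\omega_j$, and expand on each side of the threshold. By (2.4) and (5.4), the coefficient equals

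$$C_\psi\|\Delta_j\|\Big\{\int\omega_j^2\,d\nu_{\tau_j}+o(1)\Big\}+O(\epsilon_i).$$

On $\Omega_n'$ we have $\int\omega_j^2\,d\nu_{\tau_j}\ge H_j\ge\varepsilon$. Hence the site is flagged at every level with $\|\Delta_j\|\ge C_1\epsilon_i$, where $C_1$ depends on $\varepsilon$ and $C_0$. For $C\ge C_1$ this includes level 0. It follows as before that $\tilde d=d$ and $\tilde N=N$.

Since $\|\Delta_j\|\le2B$, the finest such level has $h_i=O\{\log n/(n\|\Delta_j\|^2)\}$. A point of the $j$-th cluster flagged at that level or a finer one is within $2h_i$ of $\tau_j$. ∎

## Appendix

### A.1 *Proof of Lemma 2.1*

Take $g_0=0$, and let $g_1$ vanish on the negative half-line and descend slowly from 1 to 0 on the positive one. This shows that $\kappa_r<\infty$.

Consider any sequence of pairs for which $\int_{-1}^1(g_1-g_0)^2$ is bounded. Subtract from both functions the Taylor polynomial of $g_0$ at 0. Then the $g_0$ are locally bounded, and so the one-sided Taylor polynomials of the $g_1$ have bounded coefficients. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a pair in $\mathcal G_0\times\mathcal G_1$.

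Hence $\int_{-m}^m(g_1-g_0)^2$ attains its minimum, which is positive because of the jump. These minima increase with $m$ and do not exceed $\kappa_r$. Apply Fatou's lemma to a limit of minimizing pairs. It shows that the minima tend to $\kappa_r$, and that $\kappa_r$ is attained.

Let $\psi_m$ be the minimizing difference on $[-m,m]$, extended by zero. Convexity gives $\int\psi(g_1-g_0)\ge\|\psi\|_2^2$ for every pair. As $\mathcal G_0$ is symmetric, (2.3) holds with $B_\psi=\sup_{\mathcal G_0}\int\psi g$. The set $\mathcal G_1$ contains $1_{(0,\infty)}$. It is invariant under adding constants and multiples of $u^i1\{\pm u>0\}$, $1\le i\le\ell$. This gives (2.4).

It remains to obtain compact supports. Take a pair attaining $\kappa_r$, and put $e=g_1-g_0\in L^2$. The compactness argument, applied to translates of $e$, shows that $e,\dots,e^{(\ell)}$ vanish at infinity. Let $0\le\chi\le1$ be smooth, equal to 1 on $[-R,R]$ and to 0 outside $[-R-1,R+1]$, with derivatives bounded uniformly in $R$. Replace $g_1$ by $g_0+\chi e$. This does not increase $\|g_1-g_0\|_2$.

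The new $\ell$-th derivative is $\chi g_1^{(\ell)}+(1-\chi)g_0^{(\ell)}$, plus a function whose supremum and Lipschitz constant tend to zero as $R\to\infty$. For $x,x'$ of the same sign with $|x|\le|x'|$, the increment of the main part is at most

$$|x-x'|^{r-\ell}+|\chi(x)-\chi(x')|\,|e^{(\ell)}(x')|\le\{1+o(1)\}|x-x'|^{r-\ell}.$$

The two functions now agree outside $[-R-1,R+1]$. Replace them there by their Taylor polynomials at the endpoints; this does not increase the seminorms. Then multiply both by a fixed smooth cutoff dilated by $R'$. For fixed $R$, the seminorms change by $O(R'^{\,\ell-r})$ as $R'\to\infty$. A final dilation by a factor close to 1 restores the bound 1 on the seminorms. ∎

### A.2 *Proof of Lemma 5.1*

Each factor in (2.2) has the form $q\{z+g(x)\}$ with $g(\tau)=0$. Either $g(x)=x-\tau$, or $g(x)=\mu_i(\tau,w)-\mu_i(x,w)$ for some $i\le k-1<d$. By Condition 3.1, $g$ is a polynomial in $x-\tau$ of degree at most $\ell$, with bounded coefficients and no constant term, up to $O(|x-\tau|^r)$. In particular $|g|\le C|x-\tau|^{r'}$. Taylor's formula gives

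$$\frac{q(z+g)}{q(z)}=\sum_{i=0}^\ell\frac{q^{(i)}(z)}{i!\,q(z)}g^i+O\{\Lambda(z)|g|^{\ell+1}\},$$

and $r'(\ell+1)\ge r$. Multiply the $k$ expansions, and let $\Lambda_*$ be the product of the $k$ values $\Lambda(z)\ge1$.

For the integral bound, integrate successively over $y_{k-1},\dots,y_1$. Each integration contributes $\int\Lambda^2q\le B$. The remaining factor is at most $\sup\Lambda^2q\le B$. ∎

### A.3 *Proof of Lemma 5.2*

Put

$$c_t=\log E\{\exp(\vartheta\iota_t\xi_t)\mid\mathcal F_{t-k-1}\},\qquad Z_t=\exp\sum_{i\le t}(\vartheta\iota_i\xi_i-c_i).$$

The indicator $\iota_t$ is $\mathcal F_{t-k-1}$-measurable. If $\iota_t=0$, then $Z_t=Z_{t-1}$. If $\iota_t=1$, then $\xi_{t-1}=\dots=\xi_{t-k}=0$. So $\iota_tZ_{t-1}$ is $\mathcal F_{t-k-1}$-measurable, and $EZ_t=EZ_{t-1}=1$.

Now use $e^x\le1+x+x^2/2+|x|^3e^{|x|}$. The variable $z_t$ is independent of $\mathcal F_{t-1}$ and has an exponential moment. Also $P(|U_t|\le A\mid\mathcal F_{t-k-1})\le2ABh$. For small $|\vartheta|$ it follows that

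$$c_t\le\iota_tE(\vartheta\xi_t+\tfrac12\vartheta^2\xi_t^2\mid\mathcal F_{t-k-1})+Ch|\vartheta|^3 .$$

This proves (5.1).

Put $V=\bar{\mathbb A}(\xi^2)$, which is bounded by a constant. Take $\vartheta=\pm xh^r$ with $x>0$ fixed. By Markov's inequality, except with probability $2n^{-a-c'}$,

$$h^{-r}|\mathbb A\xi-\bar{\mathbb A}\xi|\le(a+c')/x+xV/2+Cx^2h^r .$$

We have $\inf_{x>0}(a/x+xV/2)=(2aV)^{1/2}$. By compactness, one finite set of values of $x$ attains this infimum within $\delta/3$ for all possible $(a,V)$. Choose $c'$ so that $c'/x\le\delta/3$ on that set, and take a union bound over it. This proves (5.2). ∎

### A.4 *Proof of Lemma 5.3*

Let $L_{it}$ be the likelihood ratio of $P_i$ to $P$ at time $t$, and put $s_q=-q'/q$. Under $P_i$, the increment of $\log L_{it}$ is $\int_0^{\delta_{it}}s_q(z_t+u)\,du$. For $|u|\le1$ we have $Es_q(z_1+u)^2\le\int\Lambda^3q\le B$. By dominated convergence,

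$$Es_q(z_1+u)=\int s_q(z)\{q(z-u)-q(z)\}\,dz=Iu+o(u).$$

The increment thus has conditional mean $\{I/2+o(1)\}\delta_{it}^2$ and conditional variance at most $B\delta_{it}^2$.

Fix $a'<a''<a$, and stop $L_{it}$ when it first exceeds $n^{a''}$. By Doob's inequality and the hypotheses, the $P_i$-probability of stopping tends to zero uniformly in $i$. Let $L_i$ and $\tilde L_i$ be the terminal values of the unstopped and stopped processes. By optional stopping, $E|L_i-\tilde L_i|$ is at most twice that probability.

Under $P$, the ratio $L_{it}/L_{i,t-1}$ has conditional mean 1 and conditional variance at most $B\delta_{it}^2$. Therefore

$$\operatorname{var}\tilde L_i\le Bn^{a''}\sum_tE(L_{i,t-1}\delta_{it}^2)=Bn^{a''}E_i\sum_t\delta_{it}^2=O(n^{a''}\log n).$$

The $\delta_i$ have disjoint supports, so no two of these martingales move at the same time. Hence the $\tilde L_i$ are uncorrelated. Their average has mean 1 and variance at most $n^{a''-a+o(1)}$. It follows that $E|M'^{-1}\sum_iL_i-1|\to0$. ∎
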